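# Tight Bounds for Quoted Lead Time on a Single Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** Jobs arrive online at one preemptive machine of speed $1+\epsilon$, and each must be given a due date on arrival. We first consider minimizing the total weighted quoted lead time when every due date must be met and the job densities lie in a known range $[1,k]$. For $0<\epsilon\le1$, Bansal, Chan and Pruhs proved bounds of $O(\log k/\epsilon^2)$ and $\Omega(\log k)$ on the deterministic competitive ratio. We show that in this range the ratio is $\Theta(\log(1+\epsilon k)/\epsilon)$.

More precisely, for all $\epsilon\ge0$ and $k\ge1$ we give a deterministic algorithm with ratio $\alpha=\max_{1\le z\le k}\frac{1+\ln z}{\epsilon+z/k}$, and we show that no randomized algorithm beats $\alpha/2$. At unit speed the optimal ratio is exactly $k$. For $\epsilon>0$ we give a randomized algorithm with ratio $\alpha/2+3/(2\epsilon)$ against an oblivious adversary. For fixed $\epsilon$, this determines the randomized ratio up to an additive constant.

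We also consider maximizing profit when a due date may be missed at the cost of that job's profit. As $\epsilon\to0$, the optimal deterministic ratio is $\Theta(1/\epsilon)$, while a randomized algorithm achieves $O(\log(1/\epsilon))$ against an oblivious adversary.

**Keywords** Online algorithms · Scheduling · Due dates · Resource augmentation · Randomization

## 1 Introduction

A workshop that builds to order must name a delivery date before it knows what the next customer will want. If it promises an early date for a large routine order, it may have no room for the urgent orders that follow. Spare capacity protects against this, but it is expensive. We determine how much a given amount of spare capacity is worth, in the model of Bansal, Chan and Pruhs [4].

Jobs $J_1,J_2,\dots$ arrive in this order at a single machine that allows preemption. Job $J_j$ has release time $r_j$ and work $w_j>0$. On seeing $J_j$, the algorithm irrevocably quotes a due date $d_j$. As in [4], it does so before seeing $J_{j+1}$, even if the release times are equal.

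We use resource augmentation [13]: the algorithm has speed $1+\epsilon$ and is compared with the optimal offline value $\mathrm{OPT}$ at speed 1. It is $R$-competitive if on every input its cost is at most $R\cdot\mathrm{OPT}$, or its profit is at least $\mathrm{OPT}/R$. For a randomized algorithm we take expectations, and the input is fixed in advance (the adversary is oblivious).

**Quoted Lead Time** Here $J_j$ has a weight $c_j>0$, and the objective is to minimize $\sum_j c_j(d_j-r_j)$. Every due date must be met, whatever the algorithm's random choices. The *density* of $J_j$ is $\rho_j=c_j/w_j$. As in [4], densities lie in a range $[1,k]$ that is known to the algorithm.

The main theorem of [4] on this problem gives the ratio $\frac{4\log k}{\epsilon}(1+\frac\epsilon2)(1+\frac2\epsilon)$. This is of order $\log k/\epsilon^2$ for $\epsilon\le1$, although the abstract of [4] states it as $O(\log k/\epsilon)$. The lower bounds there are for deterministic algorithms: $\Omega(\log k/c)$ at integer speed $c>1$, and $\Omega(\sqrt k)$ at unit speed. They leave the dependence on small $\epsilon$ open.

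Our bounds are in terms of

$$\alpha=\alpha(\epsilon,k)=\max_{1\le z\le k}\frac{1+\ln z}{\epsilon+z/k}.\tag{1}$$

Let $R_{\rm det}$ and $R_{\rm rand}$ be the optimal deterministic and randomized ratios. Our main result (Theorems 4, 7 and 8) is that for all $\epsilon\ge0$ and $k\ge1$,

$$\frac\alpha2\le R_{\rm rand}\le R_{\rm det}\le\alpha,\qquad\text{and}\qquad R_{\rm rand}\le\frac\alpha2+\frac3{2\epsilon}\quad\text{if }\epsilon>0.$$

For $\epsilon=0$ both ratios equal $k$. The lower bounds hold even for unweighted instances.

The derivative of the fraction in (1) has the sign of $\epsilon k-z\ln z$. Writing $W$ for the Lambert function, defined by $W(x)e^{W(x)}=x$, we get

$$\alpha=\begin{cases}k&\text{if }\epsilon=0,\\ W(\epsilon k)/\epsilon&\text{if }0<\epsilon\le\ln k,\\ (1+\ln k)/(1+\epsilon)&\text{if }\epsilon\ge\ln k.\end{cases}$$

Now $\frac12\ln(1+x)\le W(x)\le\ln(1+x)$, and $W(x)=\ln x-\ln\ln x+o(1)$ as $x\to\infty$. So the results compare as follows.

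| Setting | Proved in [4] (deterministic) | This paper |
|---|---|---|
| $\epsilon=0$ | $\Omega(\sqrt k)$ | both ratios equal $k$ |
| $0<\epsilon\le1$ | $\Omega(\log k)$ and $O(\log k/\epsilon^2)$ | both ratios are $\Theta(\log(1+\epsilon k)/\epsilon)$ |
| fixed $\epsilon>0$, $k\to\infty$ | $\Theta(\log k)$ | $R_{\rm rand}=\frac{\ln k-\ln\ln k}{2\epsilon}+O(1)$ |

**Arbitrary Profit Functions** In the second problem of [4], job $J_j$ has a non-increasing profit function $p_j\ge0$ and earns $p_j(d_j)$ if it is finished by $d_j$. We study the *unreliable* model, where a due date may be missed and the job then earns nothing. The ratio proved in [4] is $6+24/\epsilon+32/\epsilon^2$ (the abstract there states $O(1+1/\epsilon)$).

In Sect. 3 we give a deterministic algorithm with ratio $4+4/\epsilon$ and a deterministic lower bound of $\Omega(1/\epsilon)$. We also give a randomized algorithm with ratio $20\ln(5+4/\epsilon)$. These results need no bound on the densities.

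**Related Previous Work** Due date quotation is surveyed in [14], and its competitive analysis goes back to Keskinocak, Ravi and Tayur [15]. We know of no published improvement of the lead time bounds of [4]. The closest later work is by Eden, Feldman, Fiat and Taub [9], who fix each job's time slot on arrival. They prove a tight logarithmic bound for unit weights, with a randomized lower bound, and polylogarithmic bounds for general weights. Their objective is completion time measured from time zero, for which no extra speed is needed.

For general profit functions without quoted due dates, Im and Moseley [12] give a $(1+\epsilon)$-speed $O(1/\epsilon^2)$-competitive algorithm on unrelated machines, against a non-migratory optimum. For jobs with fixed values and deadlines whose windows have slack $\epsilon$, Eberle [8] obtains the ratio $O(1/\epsilon)$. This implies our deterministic profit bound, up to a constant, for profit functions with a single step. Chen et al. [7] prove an $\Omega(1/\epsilon)$ bound in the slack model, where the adversary is as fast as the algorithm. Theorem 12 adapts their nested construction to a slower adversary. Other borrowed ideas are credited where they are used.

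## 2 Minimizing Weighted Quoted Lead Time

Write $\ell_j=d_j-r_j$ for the lead time of $J_j$. An offline schedule can quote its own completion times, so $\mathrm{OPT}$ is the minimum weighted flow time at unit speed. Both of our algorithms run Earliest Deadline First (EDF), about which we use the following classical fact.

**Lemma 1** [11] *On a preemptive machine of speed $s$, the following are equivalent: (i) EDF meets all due dates; (ii) some schedule, possibly time-shared, meets all due dates; (iii) for all $a<b$, the jobs with $a\le r_j$ and $d_j\le b$ have total work at most $s(b-a)$.*

### 2.1 The Algorithm MARGIN and Its Analysis

The algorithm BIT of [4] runs Highest Density First (HDF) and reserves a share of the extra speed for each density class. Its analysis loses one factor $1/\epsilon$ through the reservations and another through the competitive ratio of HDF [6]. We instead write a lower bound on $\mathrm{OPT}$ as a sum of one term per job, each known when the job arrives, and we quote a fixed multiple of that term.

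Simulate HDF at *unit* speed: always process an unfinished job of largest density $\rho_i$, breaking ties by index. Let $q_i(t)$ be the remaining work of $J_i$ in this simulation at time $t\ge r_i$, so that $q_i(r_i)=w_i$. Define

$$m_j=\sum_{i\le j}q_i(r_j)\min\{1,\rho_i/\rho_j\}.$$

MARGIN works as follows.

**Setting Due Dates** Quote $d_j=r_j+\alpha m_j$.

**Processing Jobs** Run EDF at speed $1+\epsilon$.

The next lemma is a form of the mean busy time bound [10]. Splitting the cost into marginal increases at arrivals is familiar from dual fitting [1].

**Lemma 2** $\sum_j c_jm_j\le\mathrm{OPT}$.

*Proof* Fix $u>0$ and consider only the jobs of density at least $u$. Let $V(t)$ be their total remaining work under HDF. Since HDF works on them whenever $V(t)>0$, no unit-speed schedule has less of their work remaining at any time.

Just after such a job $J_j$ arrives, $V$ equals $v_j=\sum_{i\le j,\ \rho_i\ge u}q_i(r_j)$. The arrival raises $V^2/2$ by $w_jv_j-w_j^2/2$. Between arrivals $V^2/2$ falls at rate $V$, and it begins and ends at zero. Hence

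$$\int V(t)\,dt=\sum_{j:\rho_j\ge u}\bigl(w_jv_j-w_j^2/2\bigr).$$

Let $f_j$ be the flow time of $J_j$ in an optimal schedule. Its remaining work there at time $t\in[r_j,r_j+f_j]$ is at most $\min\{w_j,r_j+f_j-t\}$, which integrates to $w_jf_j-w_j^2/2$. Therefore

$$\sum_{j:\rho_j\ge u}w_j\sum_{i\le j,\ \rho_i\ge u}q_i(r_j)\le\sum_{j:\rho_j\ge u}w_jf_j.$$

Integrate over $u\in(0,\infty)$. The left side becomes $\sum_jw_j\sum_{i\le j}q_i(r_j)\min\{\rho_i,\rho_j\}=\sum_jc_jm_j$. The right side becomes $\sum_jc_jf_j=\mathrm{OPT}$. □

**Lemma 3** *MARGIN meets every due date.*

*Proof* We verify condition (iii) of Lemma 1. Fix $a<b$, let $T=b-a$, and let $S$ be the set of indices $i$ with $a\le r_i$ and $d_i\le b$. Assume $S$ is nonempty, let $j=\max S$, and put $\tau=b-r_j$. Then

$$m_i\le T/\alpha\quad\text{for all }i\in S,\qquad m_j\le\tau/\alpha.$$

Let $Q=\sum_{i\in S}q_i(r_j)$. By time $r_j$, HDF has done at most $r_j-a=T-\tau$ work on $S$. So the total work of $S$ is at most $T-\tau+Q$, and it suffices to show that $Q\le\epsilon T+\tau$.

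For $y\in[1,k]$ define

$$G(y)=\sum_{i\in S,\ \rho_i\le y}\rho_i\,q_i(r_j).$$

If this sum is nonempty, let $h$ be its largest index. Each index $i$ in the sum satisfies $i\le h$, $q_i(r_h)\ge q_i(r_j)$ and $\min\{1,\rho_i/\rho_h\}\ge\rho_i/y$. Thus $G(y)\le ym_h\le yT/\alpha$. For $y=k$ we have $h=j$, so $G(k)\le k\tau/\alpha$. Put $z=k\tau/T\in(0,k]$. Since $G$ is non-decreasing,

$$G(y)\le\frac T\alpha\min\{y,z\}\qquad\text{for all }y\in[1,k].$$

Suppose first that $z\ge1$. The identity $1/\rho=1/k+\int_\rho^k y^{-2}\,dy$ gives

$$Q=\frac{G(k)}k+\int_1^k\frac{G(y)}{y^2}\,dy\le\frac T\alpha\left(\frac zk+\int_1^z\frac{dy}y+\int_z^k\frac{z\,dy}{y^2}\right)=\frac T\alpha(1+\ln z).$$

By (1), this is at most $T(\epsilon+z/k)=\epsilon T+\tau$.

Now suppose that $z<1$. By (1), $1/\alpha\le\epsilon+1/k$. Hence $Q\le G(k)\le zT(\epsilon+1/k)\le\epsilon T+\tau$. □

**Theorem 4** *For all $\epsilon\ge0$ and $k\ge1$, MARGIN is $(1+\epsilon)$-speed $\alpha(\epsilon,k)$-competitive for weighted quoted lead time on instances with densities in $[1,k]$.*

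*Proof* The due dates are met by Lemma 3. The cost is $\alpha\sum_jc_jm_j$, which is at most $\alpha\cdot\mathrm{OPT}$ by Lemma 2. □

### 2.2 The Algorithm CELLS and Its Analysis

Let $\epsilon>0$. To gain the remaining factor of two we return to BIT's idea of reserving speed for density classes, but we choose the classes at random. The construction is related to the random binning of Rahimi and Recht [16], which also obtains an exponential kernel from a random partition.

Given $L\ge0$, take a Poisson process of rate 1 on $(0,L)$. Color its points alternately red and blue, with a fair coin deciding the first color. The red points cut $[0,L]$ into *cells*. The *width* of a cell with endpoints $a\le b$ is

$$g(a,b)=(b-a)+\mathbf 1[a=0]+\mathbf 1[b=L].$$

The widths always sum to $L+2$.

**Lemma 5** *Fix $0\le x\le x'\le L$. Let $X=1/g$ if $x$ and $x'$ lie in a common cell of width $g$, and let $X=0$ otherwise. Then $\mathbb E[X]=\frac12e^{-(x'-x)}$.*

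*Proof* Given the positions of the points, each point is red with probability $1/2$. There are four kinds of cell.

- For $0<a<b<L$, the interval $[a,b]$ is a cell when $a$ and $b$ are points, exactly one point lies between them, and $a$ is red. This has intensity $\frac12(b-a)e^{-(b-a)}\,da\,db$.
- For $b<L$, the interval $[0,b]$ is a cell when $b$ is a red point with at most one point before it. This has intensity $\frac12(1+b)e^{-b}\,db$.
- Symmetrically, for $a>0$ the cell $[a,L]$ has intensity $\frac12(1+L-a)e^{-(L-a)}\,da$.
- The interval $[0,L]$ is a cell when there is no point, or just one point and it is blue. This has probability $\frac12(2+L)e^{-L}$.

Let $\mu$ be Lebesgue measure plus a unit atom at $0$, and let $\nu$ be Lebesgue measure plus a unit atom at $L$. In all four cases the intensity is $\frac12g(a,b)e^{a-b}\,\mu(da)\,\nu(db)$. Almost surely at most one cell contains both $x$ and $x'$, so

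$$\mathbb E[X]=\frac12\int_{[0,x]}e^a\,\mu(da)\int_{[x',L]}e^{-b}\,\nu(db)=\frac12e^{x}e^{-x'}.\qquad\square$$

Set $z=\min\{k,2k/\alpha\}$ and $L=\ln z$. Since $1+\ln y\le y$ for all $y>0$, we have $\alpha\le k$, and so $1\le z\le k$. Before any job arrives, CELLS draws the partition of $[0,L]$ described above. It then forms the following classes.

- Each cell defines the class of jobs with $\ln\rho_j$ in that cell. If the cell has width $g$, the class has *rate* $\epsilon g/(L+2)$.
- The jobs with $\rho_j>z$ form the *top class*, which has rate 1.

**Setting Due Dates** If $J_j$ belongs to a class $C$ of rate $\sigma$, quote the lead time

$$\ell_j=\frac1\sigma\sum_{i\le j,\ J_i\in C}q_i(r_j).$$

**Processing Jobs** Run EDF at speed $1+\epsilon$.

**Lemma 6** *CELLS meets every due date, for every choice of the partition.*

*Proof* By Lemma 1 it suffices to exhibit one feasible time-shared schedule. Split the machine into a main processor of speed 1 and one processor per cell, running at the rate of that cell. The total speed is $1+\epsilon$.

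The processor of a cell serves the oldest unfinished job of its class. The main processor serves the oldest unfinished top job whenever the simulated HDF serves a top job. At all other times it serves the same job as HDF, unless that job is already finished.

HDF gives priority to the top class. So the total remaining top work is the same in the two schedules, and it falls at rate 1 whenever it is positive. Every other job $J_i$ has remaining work at most $q_i(t)$ at time $t$.

Thus, when $J_j\in C$ arrives, the remaining work of $J_j$ and the older jobs of $C$ is at most $\sigma\ell_j$. This work is served at rate at least $\sigma$ until it is finished. □

**Theorem 7** *For all $\epsilon>0$ and $k\ge1$, CELLS is $(1+\epsilon)$-speed $(\frac\alpha2+\frac3{2\epsilon})$-competitive against an oblivious adversary on instances with densities in $[1,k]$.*

*Proof* By Lemmas 2 and 6 it suffices to show that $\mathbb E[\ell_j]\le(\frac\alpha2+\frac3{2\epsilon})m_j$ for every $j$.

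If $J_j$ is a top job, then $z<k$, and so $k/z=\alpha/2$. Every top job $J_i$ has $\min\{1,\rho_i/\rho_j\}\ge z/k$. Hence $\ell_j\le\frac\alpha2m_j$.

Otherwise we apply Lemma 5. The values $q_i(r_j)$ do not depend on the partition, so

$$\mathbb E[\ell_j]=\frac{L+2}{2\epsilon}\sum_{i\le j,\ \rho_i\le z}q_i(r_j)\min\left\{\frac{\rho_i}{\rho_j},\frac{\rho_j}{\rho_i}\right\}\le\frac{L+2}{2\epsilon}\,m_j.$$

Finally, (1) and $z\le2k/\alpha$ give $1+L\le\alpha(\epsilon+z/k)\le\epsilon\alpha+2$. Therefore $\frac{L+2}{2\epsilon}\le\frac\alpha2+\frac3{2\epsilon}$. □

### 2.3 Lower Bounds

The two lower bounds of [4] use, respectively, batches of shrinking jobs and a stream of short jobs. We use one after the other. The shrinking jobs force the algorithm to promise a large amount of work early. The stream then leaves it only the extra speed $\epsilon$ with which to keep those promises.

**Theorem 8** *Let $\epsilon\ge0$ and $k\ge1$. Every randomized $(1+\epsilon)$-speed algorithm for densities in $[1,k]$ has competitive ratio at least $\alpha(\epsilon,k)/2$. If $\epsilon=0$, its ratio is at least $k$. Both bounds hold for instances in which all weights are equal.*

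*Proof* Suppose the algorithm is $R$-competitive. Fix $z\in[1,k]$, $T>0$ and a large integer $N$. Put $n=\lfloor zN\rfloor$, $\eta=1/(kN)$ and $h=\lceil T/\eta\rceil$. The instance has two parts.

- For $j=1,\dots,n$, job $J_j$ has work $w_j=1/\max\{j,N\}$ and is released at time 0.
- Then $h$ *short* jobs of work $\eta$ are released at times $0,\eta,\dots,(h-1)\eta$.

Every job has weight $1/N$, so the densities lie in $[1,k]$. We omit this common weight from all costs. Let $M_N=\sum_{j\le n}w_j$, and let $C_j=\sum_{i\le j}\ell_i$ be the algorithm's cost on the first $j$ jobs.

For $j\le n$, running the first $j$ jobs in reverse order costs $\sum_{i\le j}iw_i\le j$. The quotes for these jobs do not depend on whether the input continues, so

$$\mathbb E[C_j]\le Rj\qquad(1\le j\le n).$$

On the whole instance, the adversary can run each short job at its release and then run the first $n$ jobs in reverse order. Hence

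$$\mathbb E[C_{n+h}]\le R\bigl(n+(n+1)h\eta\bigr).$$

The sizes are non-increasing and $w_{n+1}=\eta$. Summation by parts gives

$$\sum_{j=1}^{n+h}w_j\ell_j=\sum_{j=1}^n(w_j-w_{j+1})C_j+\eta C_{n+h},$$

with non-negative coefficients. Since $\sum_{j\le n}j(w_j-w_{j+1})=M_N-n\eta$, we obtain

$$\mathbb E\Bigl[\sum_jw_j\ell_j\Bigr]\le R\bigl(M_N+(n+1)\eta\cdot h\eta\bigr).\tag{2}$$

On the other hand, by any time $t\in[0,T]$ at least $M_N+t$ work has been released, and at most $(1+\epsilon)t$ has been done. So the algorithm has at least $M_N-\epsilon t$ unfinished work. Job $J_j$ contributes at most $w_j$ to the unfinished work, and only during $[r_j,d_j]$. Thus in every run

$$\sum_jw_j\ell_j\ge M_NT-\epsilon T^2/2.\tag{3}$$

Let $N\to\infty$. Then $M_N\to M:=1+\ln z$, $(n+1)\eta\to z/k$ and $h\eta\to T$. By (2) and (3),

$$MT-\epsilon T^2/2\le R\,(M+zT/k).$$

If $\epsilon>0$, the choice $T=M/\epsilon$ gives $R\ge\frac{1+\ln z}{2(\epsilon+z/k)}$, and maximizing over $z$ gives $R\ge\alpha/2$. If $\epsilon=0$, take $z=1$ and let $T\to\infty$ to get $R\ge k$. □

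## 3 Profit Maximization

This section concerns the unreliable model with $\epsilon>0$. A job is rejected by quoting an infinite due date. Put $\delta=\epsilon/(1+\epsilon)$. Both algorithms reserve $w_j$ units of time for an accepted job $J_j$. The job needs only $(1-\delta)w_j$ of them, so it can lose a $\delta$ fraction of its reservation and still finish.

### 3.1 A Deterministic Algorithm for the Unreliable Model

The algorithm of [4] decides whether a job may use an instant of time by comparing densities at that instant. Our algorithm PRICE lets a job take any time that it can pay for in total. The payments cover the jobs it displaces, in the spirit of online selling with cancellations [3].

Let $\lambda=2/\delta$. PRICE maintains a price $\pi(t)$ for each time $t$, initially zero.

**Setting Due Dates** An *option* for $J_j$ is a pair $(d,I)$, where $I\subseteq[r_j,d]$ is a finite union of intervals of total length $w_j$. Its *surplus* is $p_j(d)-\int_I\pi$. Let $s_j$ be the supremum of the surplus over all options.

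If $s_j\le0$, reject $J_j$. Otherwise accept it with any option $(d_j,I_j)$ of surplus at least $s_j/2$. Write $p_j=p_j(d_j)$, and call $\int_{I_j}\pi$ the *payment* of $J_j$. Then raise $\pi$ by $\lambda p_j/w_j$ on $I_j$.

**Executing Jobs** Give time $t$ to the most recently accepted job $J_j$ with $t\in I_j$.

**Theorem 9** *For every $\epsilon>0$, PRICE is $(1+\epsilon)$-speed $(4+4/\epsilon)$-competitive in the unreliable model.*

*Proof* Let $A$ be the sum of $p_j$ over the accepted jobs, and let $P$ be their total payment. Their total surplus is $U=A-P\ge0$.

We first bound the algorithm's profit. With sums over accepted jobs,

$$P=\lambda\sum_i\frac{p_i}{w_i}\sum_{j>i}|I_i\cap I_j|.$$

If $J_i$ misses its due date, its inner sum exceeds $\delta w_i$, so it contributes at least $2p_i$ to $P$. The profit earned is therefore at least $A-P/2=(A+U)/2$.

Next we bound $\mathrm{OPT}$. We may assume that the adversary runs EDF on the jobs it completes. Each such job $J_j$ then has a due date $d_j^*$ and a set of processing times $I_j^*$ that together form an option. Prices only rise, so with $\pi$ the final price function, $p_j(d_j^*)\le\max\{s_j,0\}+\int_{I_j^*}\pi$. The sets $I_j^*$ are disjoint, $\int\pi=\lambda A$, and $\lambda\ge2$. Hence

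$$\mathrm{OPT}\le2U+\lambda A\le\lambda(A+U).$$

The ratio is at most $2\lambda=4+4/\epsilon$. □

### 3.2 A Randomized Algorithm for the Unreliable Model

The algorithm LEVELS rounds profit densities down to a randomly shifted geometric scale, as is done for values in the buyback problem [2]. The levels of this scale are so far apart that each can plan as if it owned the machine. Within a level we use the doubling rule known from overloaded and interval scheduling [5, 17].

Let $K=1+4/\delta=5+4/\epsilon$, and draw $\xi$ uniformly from $[0,1)$. The *levels* are the numbers $u=K^{i+\xi}$ with $i\in\mathbb Z$. Each level builds a sequence of *blocks*. A block is a time interval divided into consecutive *slots*, one per job.

**Setting Due Dates** Reject $J_j$ if $p_j(r_j+w_j)=0$. Otherwise offer it to the levels $u\le p_j(r_j+w_j)/w_j$ in decreasing order, until one accepts. Level $u$, with latest block $[a,b)$, applies the first rule that fits.

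1. If it has no block yet, or $b\le r_j$, it accepts $J_j$ in a new block $[r_j,r_j+w_j)$.
2. If $p_j(b+w_j)\ge uw_j$, it accepts $J_j$ and appends the slot $[b,b+w_j)$ to the block.
3. If $w_j\ge2(b-a)$, it *aborts* the block and accepts $J_j$ in a new block $[r_j,r_j+w_j)$.
4. Otherwise it refuses $J_j$.

Only finitely many levels have blocks, so some level accepts. The due date is the end of the job's slot.

**Executing Jobs** Among the blocks that contain the current time and have not been aborted, take the one of highest level. Give the time to the job whose slot contains it.

A job accepted at level $u$ has *credit* $uw_j$, which is at most its quoted profit. Let $B_u$ be the sum of the final lengths of all level-$u$ blocks, including the aborted ones. The total credit is $B=\sum_uuB_u$.

**Lemma 10** *For every $\xi$, LEVELS earns at least $B/4$.*

*Proof* The block that follows an aborted block on its level is at least twice as long. So the aborted blocks hold at most half of the total credit.

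On one level, the slots of the blocks that are never aborted are disjoint. A job in such a slot misses its due date only if more than a $\delta$ fraction of the slot is covered by blocks of higher levels. At level $u$, such jobs therefore have total work at most $\frac1\delta\sum_{v>u}B_v$. Their total credit over all levels is at most

$$\frac1\delta\sum_vB_v\sum_{u<v}u=\frac{B}{\delta(K-1)}=\frac B4.$$

Jobs with total credit at least $B/2-B/4$ finish on time. □

**Theorem 11** *For every $\epsilon>0$, LEVELS is $(1+\epsilon)$-speed $20\ln(5+4/\epsilon)$-competitive against an oblivious adversary in the unreliable model.*

*Proof* Fix an optimal schedule, and consider the jobs $J_j$ from which it earns a positive profit $p_j(d_j^*)$. Let $u_j$ be the largest level with $u_jw_j\le p_j(d_j^*)$. The quantity $\log_K\bigl(p_j(d_j^*)/(u_jw_j)\bigr)$ is uniform on $[0,1)$, so

$$\mathbb E\Bigl[\sum_ju_jw_j\Bigr]=\frac{1-1/K}{\ln K}\,\mathrm{OPT}\ge\frac{4\,\mathrm{OPT}}{5\ln K}.\tag{4}$$

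We claim that $\sum_ju_jw_j\le4B$ for every $\xi$. The jobs accepted at a level at least $u_j$ contribute at most their credit, hence at most $B$ in total.

Any other job was offered to level $u_j$, since $d_j^*\ge r_j+w_j$, and was refused there. Let $[a,b)$ be the block of that level at the time. Then

$$a\le r_j,\qquad p_j(b+w_j)<u_jw_j\le p_j(d_j^*),\qquad w_j<2(b-a).$$

As $p_j$ is non-increasing, $d_j^*<b+w_j<a+3(b-a)$. So the adversary processes $J_j$ within the interval that starts at $a$ and has three times the final length of this block. The refused jobs with $u_j=u$ therefore have total work at most $3B_u$. Over all levels they contribute at most $3B$, which proves the claim.

By Lemma 10 the algorithm earns at least $\frac1{16}\sum_ju_jw_j$. The theorem now follows from (4). □

### 3.3 A Lower Bound in the Unreliable Model

**Theorem 12** *For $0<\epsilon<1/5$, every deterministic $(1+\epsilon)$-speed algorithm in the unreliable model has competitive ratio at least $\frac{1-5\epsilon}{4\epsilon}$.*

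*Proof* Let $h$ be the largest integer smaller than $\frac{1-\epsilon}{4\epsilon}$. Then $h\ge1$ and $h\ge\frac{1-5\epsilon}{4\epsilon}$. Fix $\theta\in(0,1)$. Each job will have a *value*, which is its profit if it is finished within its *window* $[r_j,r_j+w_j]$. After that its profit is zero.

Release a job of work 1 and value 1 at time 0, and call it *current*. Suppose we have reached the midpoint of the window of the current job $X$, which has work $w$ and value $v$. If $v\le1/h$, the input ends. Otherwise we release up to $h$ jobs of work $w'=w/(2h)$ and value $\theta v$, back to back, in the second half of the window of $X$. We examine each such job $Y$ at the midpoint of its own window.

- If the algorithm has done less than $(1-\epsilon)w'/2$ work on $Y$, it cannot finish $Y$ in time. We go on to the next job. If all $h$ jobs fail in this way, the input ends.
- Otherwise it has done at least $(1-\epsilon)w/(4h)>\epsilon w$ work on $Y$ inside the window of $X$, so it cannot finish $X$ in time. We release no more of these $h$ jobs, and $Y$ becomes current.

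Values decrease geometrically, so the input ends. Only the last current job can earn a profit, so the algorithm earns at most its value $v$.

If $v\le1/h$, the adversary earns 1 from the first job. Otherwise it earns $h\theta v$ from the last $h$ jobs. In both cases the ratio is at least $\theta h$. Let $\theta\to1$. □

## 4 Conclusions

For weighted quoted lead time with a known density range, the competitive ratio is now known within a factor of two at every speed $1+\epsilon\ge1$, and exactly at unit speed. For $\epsilon>0$ the randomized ratio is known within an additive $3/(2\epsilon)$. We have not determined where the deterministic ratio lies between $\alpha/2$ and $\alpha$.

For profit maximization in the unreliable model, the deterministic ratio is $\Theta(1/\epsilon)$ for small $\epsilon$, and randomization improves it exponentially. We have not shown that the randomized bound $O(\log(1/\epsilon))$ is optimal.
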